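# Synaptic Rise Time and the Onset of Bursting in Mean Field Systems of Two-Dimensional Integrate and Fire Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large networks of adapting integrate and fire neurons are modelled by a non-smooth mean field system. For exponential synapses, Nicola and Campbell found that bursts appear at full size at rheobase when the coupling $g$ lies between two values $\bar g$ and $g^*$. Here we ask how large the first bursts are for alpha and double exponential synapses. We treat convex neuron models whose adaptation time constant exceeds the sum of the synaptic rise and decay times, with $g<g^*$ and a current that exceeds rheobase by a small amount $\varepsilon$. The value $\bar g$ splits into two explicit values $g_H<g_c$. Below $g_H$, every solution converges to an equilibrium. Above $g_H$, every solution converges to the equilibrium or to a unique stable bursting cycle. The amplitude of this cycle is of order $\min\{1,\varepsilon e^{B/\sqrt{g_c-g}}\}$ for $g<g_c$, with $B$ explicit, and of order one for $g\ge g_c$. The bursts therefore explode along a curve $g_c-g\sim B^2/\log^2\varepsilon$.

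## 1 Introduction

Two-dimensional integrate and fire neurons, such as the Izhikevich [7], adaptive exponential [1] and quartic [17] models, can be fit to recordings and assembled into large networks. When the neurons adapt and excite one another, the network may burst, alternating between firing and silence. Nicola and Campbell derived a mean field system for such networks [10] and studied its bifurcations in [11]. For exponential synapses the system is planar. Its bifurcation diagram is organized by two points on the rheobase line $I=I_{rh}$, at couplings $\bar g$ and $g^*$. For $\bar g<g<g^*$, their computations show a bursting cycle that is born at full size from a homoclinic orbit.

An exponential synapse opens instantaneously. The other two synapses named in [11], the alpha and the double exponential, have a rise time $\tau_r$ as well as a decay time $\tau_s$, and they make the system three-dimensional. Does the network still begin with full-sized bursts?

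Here we answer this question for the mean field system with its exact firing rate. We assume that the neuron model is convex and that the adaptation time constant satisfies $\tau_w>\tau_r+\tau_s$. The precise hypotheses are (A1) and (A2) in Section 2. The value $\bar g$ then splits into
$$g_H=\bar g\Big(1+\frac{\tau_r}{\tau_s}\Big),\qquad g_c=\bar g\left(\sqrt{1-\frac{\tau_r}{\tau_w}}+\sqrt{\frac{\tau_r}{\tau_s}-\frac{\tau_r}{\tau_w}}\right)^2,\tag{1}$$
with $g_H<g_c<g^*$. Let $g$ lie in a compact subset of $(0,g^*)\setminus\{g_H\}$ and let $\varepsilon=I-I_{rh}>0$ be small. We prove that tonic firing attracts all solutions if $g<g_H$. If $g>g_H$ there is exactly one periodic orbit. It is stable, and its amplitude lies between two constant multiples of
$$M=\begin{cases}\min\{1,\ \varepsilon\exp(B/\sqrt{g_c-g})\},& g<g_c,\\ 1,& g\ge g_c,\end{cases}\tag{2}$$
where $B$ is given in (8). These bounds are uniform across the point $(g_c,I_{rh})$. The full statement is the Theorem in Section 5.4.

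The closest rigorous results we know of are planar. Simpson [15, HLB 20], motivated by [11], proved that a small cycle can be born at a square-root singularity. For continuous piecewise-smooth Liénard systems, a focus at the switching manifold emits a small cycle, while a node produces a "super-explosion" [4, 13]. The same distinction between focus and node defines $g_c$. In three dimensions, however, boundary equilibrium bifurcations can create chaos and coexisting attractors [14], so the uniqueness of the cycle needs its own argument.

## 2 The Mean Field System

### 2.1 The Full Network

Between spikes, the neurons obey
$$v_i'=F(v_i)-w_i+I+gs(e_r-v_i),\qquad w_i'=-w_i/\tau_w .$$
When $v_i$ reaches $v_{peak}$ it is reset to $v_{reset}$, and $w_i$ increases by $\hat w>0$. The gating variable $s$ is the network average of the spike trains, filtered by the pulse
$$E(t)=\frac{\hat s\,\tau_s}{\tau_s-\tau_r}\big(e^{-t/\tau_s}-e^{-t/\tau_r}\big),\qquad \hat s>0.$$
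This pulse has area $\hat s\tau_s$ for every $\tau_r$. The limit $\tau_r\to\tau_s$ is the alpha synapse, and $\tau_r\to0$ is the exponential synapse. We assume the following throughout.

**(A1)** $F$ is $C^2$ and strictly convex on $[v_{reset},v_{peak}]$. Its minimum point $v_0$ satisfies $F''(v_0)>0$ and $v_{reset}<v_0<e_r\le v_{peak}$.

**(A2)** $0<\tau_r\le\tau_s$ and $\tau_r+\tau_s<\tau_w$.

All three networks in [11, Table 1] satisfy (A1). As in [11],
$$I_{rh}=-F(v_0),\qquad \bar g=\frac{\hat w}{\hat s(e_r-v_0)},\qquad g^*=\bar g\,\frac{\tau_w}{\tau_s}.$$

### 2.2 The Mean Field System with a Rise Time

With this pulse, the mean field system of [10, 11] becomes
$$s'=-\frac{s}{\tau_s}+\hat s\,r,\qquad \tau_r r'=-r+R,\qquad w'=-\frac{w}{\tau_w}+\hat wR.\tag{3}$$
Put $G=F(v)+I-w+gs(e_r-v)$ and let $H$ be its minimum over $[v_{reset},v_{peak}]$. The firing rate is
$$R=\Big[\int_{v_{reset}}^{v_{peak}}\frac{dv}{G}\Big]^{-1}\ \text{ if }H>0,\qquad R=0\ \text{ if }H\le0.$$
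We call the system *firing* in the first case and *silent* in the second. Initial data are nonnegative.

Set $a_1=1/\tau_s$, $a_2=1/\tau_r$, $b=1/\tau_w$ and
$$\sigma=a_1+a_2,\qquad \Sigma=\sigma-2b,\qquad \Pi=(a_1-b)(a_2-b),\qquad P=\frac{g}{\bar g\tau_r}.$$
By (A2), $b<a_1\le a_2$ and $\Pi>b^2$. Let $x=\hat w\tau_rs/\hat s$, $q=\hat w\tau_rr$ and $\rho=\hat wR$, so that $x'=q-a_1x$ and $q'=\rho-a_2q$. Define $u$ by
$$w=\Pi u+(a_2-b)x+q.\tag{4}$$
In the variables $X=(u,x,w)$, the firing rate enters only one equation:
$$u'=x-bu,\qquad x'=w-(\sigma-b)x-\Pi u,\qquad w'=\rho-bw.\tag{5}$$
With $\partial=d/dt$, this says $x=(\partial+b)u$, $w=(\partial+a_1)(\partial+a_2)u$ and $Lu=\rho$, where
$$L=(\partial+b)(\partial+a_1)(\partial+a_2).$$

The linearization of $H$ at the origin is $\ell=\varepsilon+Px-w$. Introduce
$$N(\lambda)=(\lambda+a_1)(\lambda+a_2)-P(\lambda+b)=\lambda^2-2\alpha\lambda+D,$$
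where $2\alpha=P-\sigma$ and $D=a_1a_2-bP$. Writing $N$ also for $N(\partial)$, we have
$$NU=-\ell,\qquad U=u-\varepsilon/D.\tag{6}$$
The roots of $N$ are $\alpha\pm i\omega$, with $\omega^2=\Pi-(P-\Sigma)^2/4$. We write $\lambda_+$ for their largest real part. The couplings $g_H$, $g_c$, $g^*$ correspond to
$$P_H=\sigma,\qquad P_c=\Sigma+2\sqrt\Pi,\qquad P^*=a_1a_2/b.$$
The roots cross the imaginary axis at $P_H$ and merge at $\lambda_c=\sqrt\Pi-b>0$ when $P=P_c$. One of them reaches $0$ at $P^*$. The ordering follows from $P_c-P_H=2\lambda_c$ and $P^*-P_c=\lambda_c^2/b$.

Since $\omega^2=\sqrt\Pi\,(P_c-P)-(P_c-P)^2/4$, for $g_H<g<g_c$ we have
$$\frac{\pi\alpha}{\omega}=\frac{B}{\sqrt{g_c-g}}+O(\sqrt{g_c-g}),\tag{7}$$
where
$$B=\pi\lambda_c\sqrt{\frac{\bar g\,\tau_r}{\lambda_c+1/\tau_w}}.\tag{8}$$

From now on $P$ lies in a compact subset of $(0,P^*)$ and $\varepsilon>0$ is small. The positive constants $c,C$ do not depend on $P$, $\varepsilon$ or the solution. We write $f_1\asymp f_2$ for $cf_2\le f_1\le Cf_2$.

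### 2.3 The Firing Rate

Put $\nu(v)=(e_r-v)/(e_r-v_0)$. Then
$$H=\varepsilon+h(x)-w,\qquad h(x)=\min_v\,[F(v)-F(v_0)+Px\,\nu(v)].$$
The minimizer $v^*$ is unique, so $h$ is concave and $C^1$, with $h_x(0)=P$. Using $F(v)-F(v_0)\ge c(v-v_0)^2$ and the trial values $v=v_0$ and $v=e_r$, we get
$$Px-Cx^2\le h(x)\le\min\{Px,h_\infty\},\qquad h_\infty=F(e_r)-F(v_0).$$
In particular, $\rho=0$ wherever $\ell\le0$. The rate is continuous, because $\int G^{-1}dv\to\infty$ as $H\downarrow0$.

In the convex region $H>0$, differentiation gives
$$d\rho=\beta(\tilde P\,dx-dw),\qquad \beta=\hat w\frac{\int G^{-2}}{(\int G^{-1})^2},\qquad \tilde P=P\frac{\int\nu G^{-2}}{\int G^{-2}}.$$
Thus $\beta>0$ and $\tilde P$ is bounded. Near $(x,w,\varepsilon)=0$ we have $G-H\asymp(v-v^*)^2$. Hence, as $(x,w,\varepsilon)\to0$ with $H>0$,
$$\rho\asymp H^{1/2},\qquad \beta\asymp H^{-1/2}\to\infty,\qquad \tilde P-P\to0.\tag{9}$$

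Now take two states with differences $\delta x,\delta w,\delta\rho$, and put $y=\delta w-P\delta x$. Integrating $d\rho$ along the segment between them gives two facts.

**(R1)** There is $C_0$ such that $y\,\delta\rho\le0$ whenever $|y|\ge C_0|\delta x|$.

**(R2)** Let $\eta>0$. If $\varepsilon$ and both states are close enough to $0$ and $|y|\ge\eta|\delta x|$, then $y\,\delta\rho\le0$. If both states are also firing, then $y\,\delta\rho\le-y^2/\eta$.

The square-root approximation $R\propto\sqrt{\max(H,0)}$ used in [11] has the same properties, so everything below applies to it too.

## 3 Analytical Results

### 3.1 Existence and Uniqueness of Solutions

Rate equations with a square-root onset are not Lipschitz, and their solutions need not be unique [18]. Here the rise time restores uniqueness. For two solutions, let $n(t)=\max\{|\delta u|,C_0|\delta x|,|y|\}$. By (5), $\delta u'$, $\delta x'$ and $y'-\delta\rho$ are $O(n)$. By (R1), $n'\le Cn$ almost everywhere. Therefore
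$$|\delta X(t)|\le Ce^{Ct}|\delta X(0)|,\qquad t\ge0.\tag{10}$$
When $w\ge\varepsilon+h_\infty$ we have $w'=-bw$. So $w$ is bounded, and so are $u$ and $x$, which are stable linear filters of $w$.

The cone $\mathcal C=\{u,x,q\ge0\}$ is forward invariant, and $|X|\asymp w$ on it by (4). Every solution enters $\mathcal C$. Indeed, if $u$ stayed negative, integrating $Lu=\rho$ would show that $\rho$ is integrable. Then $X\to0$, where $\rho>0$, a contradiction.

On $\mathcal C$ we have $\ell\le C_1(w+\varepsilon)$. Suppose that $\ell\ge K(w+\varepsilon)^2$, with $K$ large. Then $w+\varepsilon\le C_1/K$ and $H\ge\frac K2(w+\varepsilon)^2$, so (9) gives
$$\big[\ell-K(w+\varepsilon)^2\big]'\le Px'+bw+2bC_1w-\rho\le(C-c\sqrt K)(w+\varepsilon)\le-\varepsilon.$$
Fix such a $K$. For small $\varepsilon$, the inequalities $\varepsilon-w\le\ell\le K(w+\varepsilon)^2$ force $w\ge\varepsilon/2$. We have shown the following.

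**Lemma 1.** *Solutions are unique in forward time and satisfy (10). Every solution enters and remains in*
$$\Omega=\{X\in\mathcal C:\ w\le\varepsilon+h_\infty,\ \ \ell\le K(w+\varepsilon)^2\}.$$
*On $\Omega$ we have $|X|\asymp w\ge\varepsilon/2$ and $\ell\le Cw^2$.*

All solutions below are taken in $\Omega$.

### 3.2 The Equilibrium and Its Linear Stability

Equilibria lie on the ray $x=bu$, $w=a_1a_2u$ and solve $\rho=L_0u$, where $L_0=ba_1a_2$. On this ray $\ell=\varepsilon-Du$. So $\rho$ is positive at $u=0$ and zero for $u\ge\varepsilon/D$, and by (9) it is nonincreasing in between. There is thus exactly one equilibrium $e_+$. It lies in $\Omega$, so
$$e_+=\varepsilon X_++O(\varepsilon^2),\qquad X_+=(1,b,a_1a_2)/D.$$
Its characteristic polynomial is $L(\lambda)+\beta N(\lambda)$, with $\tilde P$ in place of $P$. As $\varepsilon\to0$, one eigenvalue tends to $-\infty$ and the other two tend to the roots of $N$. So $e_+$ is a sink for $P<P_H$, and a saddle with one stable direction for $P>P_H$.

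Comparing any solution with $e_+$ in (10) gives the upper bound in
$$e^{-bt}w(0)\le w(t)\le Ce^{Ct}w(0).\tag{11}$$

### 3.3 The End of a Burst

We show next that any burst much larger than $\varepsilon$ ends and is followed by a long silence. Let $P$ lie in a compact subset of $(P_H,P^*)$. Suppose that $\ell(t_0)\ge0$ and $w(t_0)\ge K_1\varepsilon$, with $K_1$ large, and put $t_e=\inf\{t>t_0:\ell(t)<0\}$.

On $\mathcal C$ we have $u'\ge-bu$ and $(\partial+a_1)u\ge0$. Integrating $(\partial+a_2)(\partial+a_1)u=w$ therefore gives $u(t+1)\ge cw(t)$. In particular $U(t_0+1)\ge cK_1\varepsilon$. While $U>0$ and $\ell\ge0$, equation (6) shows that $\theta=U'/U$ satisfies
$$\theta'\le-N(\theta).\tag{12}$$
For $\theta\le\theta_1=D/(4\alpha)$ we have $N(\theta)\ge\theta^2+D/2$. From such a value, (12) drives $\theta$ to $-\infty$ in a time less than $T_1=\pi\sqrt{2/D}$.

Suppose $t_e>t_0+1$. Let $t_1$ be the first time in $[t_0+1,t_e]$ at which $\theta\le\theta_1$, or $t_e$ if there is none. On $[t_0+1,t_1]$ the bounded function $U$ grows at least like $e^{\theta_1t}$, so $t_1<\infty$. On $[t_1,t_1+T_1]$ we have $u\ge e^{-bT_1}u(t_1)\ge2\varepsilon/D$, so $\theta$ stays finite. Hence $t_e<t_1+T_1$.

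It follows that $0<U\asymp u\le Ce^{-\theta_1(t_e-t)}u(t_e)$ on $[t_0+1,t_e]$. The same exponential bound holds for $w$ on $[t_0,t_e]$. For $t\le t_e-1$ this follows from $w(t)\le Cu(t+1)$ and $\Pi u\le w$. For $t\ge t_e-1$ it follows from (11), which also covers the case $t_e\le t_0+1$.

At $t_e$ we have $\ell=0$ and $\ell'\le0$. Continuing with $\rho=0$ gives
$$(\partial+a_1)(\partial+a_2)\ell=\Pi(K_0\varepsilon-w),\qquad K_0=a_1a_2/\Pi>1.$$
The right side is negative until $w=K_0\varepsilon$, so $\ell<0$ up to and including that time. By uniqueness, this continuation is the solution. In summary:

**Lemma 2.** *Let $P$ lie in a compact subset of $(P_H,P^*)$. If $\ell(t_0)\ge0$ and $w(t_0)\ge K_1\varepsilon$, then $t_e<\infty$ and*

1. *$U>0$ on $[t_0+1,t_e]$;*
2. *$w(t)\le Ce^{-c(t_e-t)}w(t_e)$ on $[t_0,t_e]$;*
3. *after $t_e$, $\ell$ stays negative until $w$ has fallen to $K_0\varepsilon$.*

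If $P<P_c$, then $N(\theta)=(\theta-\alpha)^2+\omega^2$. Item 1 and (12) then give $t_e-t_0\le1+\pi/\omega$. By (11), $w$ grows by at most a bounded factor before it falls to $K_0\varepsilon$. Since $w$ decays exponentially whenever $\ell<0$, we obtain
$$w(t)\le Cw(0)\ \text{ for all }t\ge0,\qquad w(t)\le C\varepsilon\ \text{ for large }t.\tag{13}$$
The only relation between $\rho$ and $\ell$ used here is that $\rho=0$ where $\ell\le0$. This remains true if $P$ is increased in the definitions of $\ell$, $N$ and $U$. So (13) holds on every compact subset of $(0,P_c)$.

### 3.4 The Limit System

On the scale $X\asymp\varepsilon$, the onset of firing becomes infinitely steep. We therefore define the *limit system* to be (5) together with
$$\ell=1+Px-w\le0,\qquad\rho\ge0,\qquad\rho\,\ell=0.$$
In formulas for this system, $\varepsilon=1$. It is a linear complementarity system [6]. By Skorokhod's reflection formula [16], its equation for $w$ is equivalent to
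$$e^{bt}w(t)=\max\Big\{w(0),\ \max_{0\le t'\le t}e^{bt'}\big(1+Px(t')\big)\Big\}.\tag{14}$$
The running maximum is Lipschitz in the supremum norm. Picard iteration thus gives a unique solution, depending continuously on the data, from each point of $\mathcal C$ with $\ell\le0$. We call $t$ a *silent time* of this solution if $\ell(t)<0$, and a *firing time* if $\ell\equiv0$ and $\rho>0$ near $t$.

Let $X_n$ solve the original system, with $\varepsilon_n\to0$, $P_n\to P$ and $X_n(0)/\varepsilon_n$ convergent. On bounded intervals $\ell_n\le C\varepsilon_n^2$, by Lemma 1 and (11). Moreover $e^{bt}w_n$ is nondecreasing, and it is constant while $\ell_n<0$. So $X_n/\varepsilon_n$ satisfies (14) up to an error $o(1)$. By Gronwall's inequality, it converges to a limit solution $X$.

On a compact set of silent times of $X$, clearly $H_n<0$ for large $n$. Near a compact set of firing times, wherever $H_n\le0$ we have
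$$H_n'=h_x(x_n)x_n'+bw_n=\varepsilon_n(\rho+o(1))\ge c\varepsilon_n,$$
where $\rho$ is the rate of $X$. If $H_n\le0$ at a point of this set, then $H_n\le-c\varepsilon_n$ a short fixed time earlier. This contradicts $H_n/\varepsilon_n\to\ell=0$.

**Lemma 3.** *In this situation $X_n/\varepsilon_n\to X$ locally uniformly. For large $n$, $X_n$ is silent on any compact set of silent times of $X$, and firing on any compact set of firing times.*

Every limit solution arises in this way. It therefore stays in $\mathcal C$, and by (13) it is bounded if $P<P_c$.

### 3.5 The Variational Equation

We also need to pass to the limit in differences of solutions. Let $X_n$ and $\tilde X_n$ be distinct solutions that tend to $0$ uniformly on $[0,T]$, with $\varepsilon_n\to0$ and $P_n\to P$. Suppose $[0,T]$ is divided into finitely many intervals labelled firing or silent, with no two silent intervals adjacent. Suppose that, outside any fixed neighbourhood of the endpoints of the firing intervals, both solutions are in the labelled state for large $n$.

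Let $Z_n=(\tilde X_n-X_n)/|\tilde X_n(0)-X_n(0)|$, and assume that $Z_n(0)$ converges. Let $z_n$ be the $u$ component of $Z_n$. Then $y_n=Nz_n$ is the normalized value of $\delta w-P_n\delta x$, and $(z_n,z_n',y_n)$ are linear coordinates of $Z_n$. By (10), $z_n$ is bounded in $C^2$.

Fix $\eta>0$ and take $n$ large. By (R2), wherever $|y_n|\ge C\eta$ we have $|y_n|'\le C$. If both solutions are also firing, then $|y_n|'\le C-|y_n|/\eta$. So $y_n\to0$ inside each firing interval. Within a distance $\delta$ of its right endpoint, $|y_n|\le C\delta+o(1)$. Inside silent intervals $Lz_n=0$. Thus every subsequential limit $z$ is $C^1$ and satisfies
$$\begin{gathered}Nz=0\text{ on firing intervals},\qquad Lz=0\text{ on silent intervals},\\ Nz\text{ is continuous at the start of each silent interval.}\end{gathered}\tag{15}$$
These conditions determine $z$ linearly from the initial data.

**Lemma 4.** *$(z_n,z_n')$ converges uniformly to $(z,z')$, where $z$ solves (15), and $Z_n(T)$ converges to the corresponding state.*

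The same argument applies to nearby solutions of the limit system. There $y=-\delta\ell$, so $y\,\delta\rho\le0$ always, and $y=0$ when both solutions fire. Thus (15) is also the linearization of the limit system along an orbit with finitely many firing and silent intervals.

## 4 Dynamics of the Limit System

### 4.1 Firing and Silent Phases

In the limit system $w\ge1$. So within a time $\tau_w\log w(0)$, every solution reaches a point where $\ell=0$ and $Px'+bw\ge0$. We call a solution *regular* if it starts at such a point.

While $\ell=0$, we have $NU=0$, $\rho=Px'+bw$ and $N\rho=L_0$. This lasts until $\rho$ changes sign. At a double zero $\rho''=L_0>0$, so a sign change occurs at a simple zero. Take that time as $0$ and write $\rho'(0)=-L_0\kappa$ with $\kappa>0$.

Let $L\varphi=0$ with $\varphi(0)=\varphi'(0)=0$ and $\varphi''(0)=1$, and let $\Phi(t)=\int_0^t\varphi$, so that $L\Phi=1$. In the silent phase $L\ell=L_0$, with $\ell(0)=\ell'(0)=0$ and $\ell''(0)=-L_0\kappa$. Hence
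$$\ell=L_0(\Phi-\kappa\varphi).\tag{16}$$
Convolution preserves log-concavity [12], and $\varphi$ is a convolution of three exponentials. Therefore
$$\varphi(t)^2-\Phi(t)\varphi'(t)=\int_0^t\big[\varphi'(t')\varphi(t)-\varphi(t')\varphi'(t)\big]dt'>0,$$
and $\Phi/\varphi$ increases from $0$ to $\infty$. The silence ends at the unique $T$ with $\Phi(T)=\kappa\varphi(T)$.

Firing resumes with $\rho=\ell'(T)>0$ and $\rho'=\ell''(T)+(b+P)\ell'(T)$. If $T$ is small, both are small and positive, and $N\rho=L_0$ keeps $\rho$ positive for a time bounded below. So switching times cannot accumulate.

Each silent phase of a regular solution starts with $x'=-bw/P\le-b/P$. During it, $x''+\sigma x'=-a_1a_2x\le0$. Thus
$$x'<0\quad\text{on each closed silent interval.}\tag{17}$$
In particular, a regular solution that does not start at $X_+$ never reaches it.

### 4.2 An Inequality for the Silent Phase

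Uniqueness of the cycle will follow from a comparison of two Wronskians,
$$W=z'u'-zu'',\qquad Q=U'u'-Uu'',$$
where $z$ solves (15). Both are continuous, and both grow like $e^{2\alpha t}$ during firing. We compare their changes over a silent phase $[0,T]$ of the form (16), assuming $P>\Sigma$.

Let $\mathcal V$ be the two-dimensional space of solutions of $Lz=0$ with $Nz(0)=0$. Between times $0$ and $T$, the Wronskian of any two elements of $\mathcal V$ is multiplied by the same number $\mu$. To find its sign, take the basis with $(z_1,z_1')=(1,-b)$ and $(z_2,z_2')=(0,1)$ at $t=0$. The operator $(\partial+a_1)(\partial+a_2)$ sends $z_1$ to $0$ and $z_2$ to $Pe^{-bt}$. So $z_1>0$, and
$$(\partial+\sigma)(z_1z_2'-z_2z_1')=Pe^{-bt}z_1>0.$$
Hence $\mu>0$.

The functions $z$, $u'$ and $U+(L_0/D)\Phi$ all belong to $\mathcal V$. Therefore
$$W(T)=\mu W(0),\qquad Q(T)=\mu Q(0)+\frac{L_0}{D}\,\varphi(T)\,(\kappa u''-u')(T).\tag{18}$$
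We will show that the last term is positive.

Let $p$ be the density of a sum of two independent exponential random variables with rates $a_1-b$ and $a_2-b$. Let $\Psi$ be its distribution function and $S=1-\Psi$. Then $\varphi=e^{-bt}\Psi/\Pi$ and $S'+\Sigma S+\Pi\int_0^tS=\Sigma$. Since $N(\lambda-b)=\lambda^2+(\Sigma-P)\lambda+\Pi$, the function
$$\zeta=\frac{e^{-bt}}{P\,\Pi^2}\Big(P-\Sigma+\Pi\int_0^tS\Big)$$
satisfies $L\zeta=0$ and $N\zeta=\varphi$. The polynomials $L$ and $N$ have no common root, so $N$ is injective on $\ker L$. By (6) and (16), $u'=-L_0(1-\kappa\partial)\zeta$. So $\kappa u''-u'=L_0(1-\kappa\partial)^2\zeta$. At time $T$ this is a positive multiple of
$$P-\Sigma+\Pi\Big(\int_0^TS-2\kappa_1S(T)-\kappa_1^2\,p(T)\Big),\qquad\kappa_1=\frac{\kappa}{1+b\kappa}.\tag{19}$$

The function $\int_0^t\Psi$ is log-concave, so $\int_0^t\Psi/\Psi(t)$ is nondecreasing. Call its value at $T$ $\kappa_0$. Integration by parts gives
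$$\kappa\Psi(T)=\int_0^Te^{b(T-t)}\Psi\,dt=\int_0^T\Psi+b\int_0^Te^{b(T-t)}\Big(\int_0^t\Psi\Big)dt\le\kappa_0(1+b\kappa)\Psi(T).$$
So $\kappa_1\le\kappa_0$, and it suffices to prove
$$2\kappa_0S(T)+\kappa_0^2\,p(T)\le\int_0^TS.\tag{20}$$

We do this by comparison with an exponential density. For the density $ae^{-at}$ we have $1+a\kappa_0=aT/(1-e^{-aT})$, and (20) becomes $(1+a\kappa_0)^2e^{-aT}\le1$. This is the inequality $aT/2\le\sinh(aT/2)$.

For our density $p$, put $\tilde p=p/\Psi(T)$. Since $\int_0^TS=T-\kappa_0\Psi(T)$, inequality (20) is equivalent to
$$2\kappa_0-T\le\Psi(T)\,\kappa_0\big(1-\kappa_0\tilde p(T)\big).\tag{21}$$
The right side is nonnegative, by the log-concavity of $\int_0^t\Psi$. So we may assume $\kappa_0>T/2$. The mean of $\tilde p$ on $[0,T]$ is then $T-\kappa_0<T/2$. Hence some $\tilde p_a=ae^{-at}/(1-e^{-aT})$ with $a>0$ has the same mean on $[0,T]$, and so the same $\kappa_0$.

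The difference $\tilde p-\tilde p_a$ is orthogonal to $1$ and $t$ on $[0,T]$. It therefore vanishes there or changes sign at least twice. As $\log(\tilde p/\tilde p_a)$ is concave, $\tilde p\le\tilde p_a$ on $[T,\infty)$. Thus $\tilde p(T)\le\tilde p_a(T)$, and integrating over $[T,\infty)$ gives $\Psi(T)\ge1-e^{-aT}$. So the right side of (21) is at least its value for the exponential density. This proves (20), and (19) is positive.

**Lemma 5.** *Let $P>\Sigma$. For each silent phase $[0,T]$ of a regular solution there is $\mu>0$ such that $W(T)=\mu W(0)$ for all $z\in\mathcal V$, and $Q(T)>\mu Q(0)$.*

### 4.3 Limit Sets

Consider a bounded regular solution other than $X_+$. Its rate is bounded, so $u''$ is Lipschitz. If $u'\to0$, then $u''\to0$ and $x'\to0$. No new silent phase can then begin, and eventually $NU=0$.

**The case $P<P_H$.** Put $m=\Pi-b^2$. Almost everywhere $Lu\cdot Nu'=-\rho\,\ell'=0$, and (17) gives $x'\cdot NU\le0$. Integrate both relations by parts over $[0,t]$. The boundary terms are bounded, and we obtain
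$$\int(u'''+mu')^2+\sigma(\Sigma-P)\int(u''^2-mu'^2)+\sigma\Pi(\sigma-P)\int u'^2=O(1),$$
$$\int(u''^2-mu'^2)\le O(1).$$
If $P\ge\Sigma$, the middle term of the first relation is bounded below. If $P<\Sigma$, it is at least $-\sigma\Pi(\Sigma-P)\int u'^2$, and $\Sigma<\sigma$. In both cases $\int_0^\infty u'^2<\infty$, so $u'\to0$. Eventually $NU=0$, and the solution tends to $X_+$.

**The case $P>P_H$.** Now $NU=0$ has no nonzero bounded solution on a forward half-line. So $u$ cannot be eventually monotone. At a critical point of $u$ we have $u''=x'$. This is negative on closed silent intervals by (17), and equals $-DU\ne0$ elsewhere. Hence $u$ has infinitely many nondegenerate minima, all on the segment
$$\mathcal S=\{\ell=0,\ u'=0,\ 0\le u<1/D\}.$$

Suppose $P\ge P_c$, and let $0<\lambda_-\le\lambda_+$ be the roots of $N$. On $\mathcal S$ we have $U'-\lambda_-U>0$, and $(\partial-\lambda_+)(U'-\lambda_-U)=-\ell\ge0$ at all times. So the solution is unbounded, a contradiction.

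Suppose $P_H<P<P_c$. Every point of $\mathcal S$ starts a bounded regular solution, so there is a return map $f:[0,1/D)\to(0,1/D)$ in the coordinate $u$. It is differentiable by Section 3.5. If $t_1$ is the return time and $z$ solves (15) with $z(0)=1$, $z'(0)=0$, then
$$f'=z(t_1)=\frac{W(t_1)\,u''(0)}{W(0)\,u''(t_1)}>0.$$
Near $u=1/D$ there is no silent phase, and one turn multiplies $U$ by $e^{2\pi\alpha/\omega}>1$. So $f(u)<u$ there, while $f(0)>0$.

On $\ell=0$, the form $Q=U'^2-2\alpha UU'+DU^2$ is positive definite. It grows during firing, so every periodic orbit has a silent phase. The ratio $Q/|W|$ is constant during firing, and by Lemma 5 it increases strictly across each silent phase. On a periodic orbit $Q$ returns to its initial value, so $|W(t_1)|<|W(0)|$. Thus $f'<1$ at every fixed point. It follows that $f$ has exactly one fixed point. Since $f$ is increasing, this point attracts every orbit of $f$.

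**Proposition 6.** *If $P<P_H$, every solution of the limit system tends to $X_+$. If $P_H<P<P_c$, there is a unique periodic orbit $\Gamma_0$. It has a silent phase, its multiplier $f'$ lies in $(0,1)$, and it attracts every regular solution other than $X_+$. If $P_c\le P<P^*$, the only bounded regular solution is $X_+$.*

## 5 Non-Smooth Bifurcations at Rheobase

We return to system (3). Fix $P_0\in(0,P^*)$ with $P_0\ne P_H$. Every claim in Sections 5.1–5.3 is for $(P,\varepsilon)$ close enough to $(P_0,0)$. Lemmas 3 and 4 concern sequences, and they yield such uniform claims by contradiction.

### 5.1 Solutions near the Equilibrium

Let $V_t$ be the solution map of (15) on a single firing interval of length $t>0$, with $P=P_0$. The constant solution $X_+$ is always firing. So for each $T$, Lemmas 3 and 4 give $\delta_0>0$ such that
$$|X(t)-e_+-V_t(X(0)-e_+)|\le\tfrac15|X(0)-e_+|,\qquad t=T,\ 2T,\tag{22}$$
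whenever $|X(0)-e_+|\le\delta_0\varepsilon$.

If $P_0<P_H$, choose $T$ with $\|V_T\|\le\frac12$. Then every solution starting within $\delta_0\varepsilon$ of $e_+$ converges to it. Take any sequence of solutions with $(P_n,\varepsilon_n)\to(P_0,0)$. By (13), after time shifts a subsequence of $X_n/\varepsilon_n$ converges to a limit solution. That solution tends to $X_+$, so $X_n$ comes within $\delta_0\varepsilon_n$ of $e_+$. Hence **for $P_0<P_H$ every solution converges to $e_+$.**

If $P_0>P_H$, choose $T$ with $|V_{2T}Z|\ge4|V_TZ|$ for all $Z$. Suppose a solution stays within $\delta_0\varepsilon$ of $e_+$, and put $d_j=|X(jT)-e_+|$. By (22), $d_{j+2}\ge4d_{j+1}-d_j$. If $d_{j+1}>d_j/2$ for some $j$, the sequence would at least double at each later step, which is impossible. So the solution converges to $e_+$.

Consequently, a solution that does not converge to $e_+$ is at distance at least $\delta_0\varepsilon$ from it at arbitrarily late times. Suppose also that $w\le C\varepsilon$ eventually, and shift such a late time to $\tau_w\log C$. By Section 4.1, any limit solution is regular before that time. We obtain the following.

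**Lemma 7.** *Let $P_0>P_H$ and $(P_n,\varepsilon_n)\to(P_0,0)$. Suppose each $X_n$ eventually satisfies $w_n\le C\varepsilon_n$ and does not converge to $e_+$. Then, after time shifts, a subsequence of $X_n/\varepsilon_n$ converges to a bounded regular solution other than $X_+$.*

### 5.2 Small Bursts ($g_H<g<g_c$)

Let $P_H<P_0<P_c$. Take a plane $w=\text{const}$ through a silent point of $\Gamma_0$. Near this point, the limit system and the rescaled original system have the same linear flow. By (15) and Proposition 6, the linearized return map on this plane has eigenvalues $0$ and $f'\in(0,1)$. It is a contraction in a suitable norm.

By Lemmas 3 and 4, the rescaled return map of (3) is a contraction on a small fixed disc, and it moves the centre by $o(1)$. Its fixed point gives an orbitally asymptotically stable periodic orbit $\Gamma$ with a silent phase. As $(P,\varepsilon)\to(P_0,0)$, the orbit $\Gamma/\varepsilon$ and its period converge to $\Gamma_0$ and its period.

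By (13), Lemma 7 and Proposition 6, every solution that does not converge to $e_+$ meets the disc. It therefore converges to $\Gamma$.

### 5.3 Large Bursts and the Explosion ($g$ near or above $g_c$)

Let $P_c\le P_0<P^*$. When $P_0=P_c$, the nearby values of $P$ lie on both sides of $P_c$. We follow solutions once around from the section
$$\Delta=\{w=K_0\varepsilon,\ \ 0\le x,q\le\eta\varepsilon\},$$
where $\eta$ is small and fixed. This section lies in $\Omega\cap\{\ell<0\}$.

Let $Nk=0$ with $k(0)=0$ and $k'(0)=1$. Put $T_2=1+4/\alpha$. For $P<P_c$ we have $k=e^{\alpha t}\sin(\omega t)/\omega$ with $\omega$ small, and we set $t_\omega=\pi/\omega-T_2$. For $P\ge P_c$ we set $t_\omega=\infty$. The explicit formulas for $k$ give
$$\begin{aligned}&k'\ge\tfrac34\lambda_+k,\quad k''\ge0&&\text{for }0\le t\le t_\omega,\\&ce^{\lambda_+t}\le k,\quad k'\le Ck&&\text{for }1\le t\le t_\omega,\\&|k|+|k'|\le C(1+t)e^{\lambda_+t}&&\text{for }t\ge0.\end{aligned}\tag{23}$$
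For example, when $P<P_c$ the first line follows from $k'/k=\alpha+\omega\cot\omega t\ge\alpha-1/T_2$ and $k''=2\alpha k'-(\alpha^2+\omega^2)k$.

**Ignition.** At $P=P_0$, the limit solution from $(w,x,q)=(K_0,0,0)$ is silent until $w=1$. There $U=1/\Pi-1/D<0$, because $\Pi-D=b(2\alpha+b)$. From then on $Nx=b$ with zero initial data, so $x'=bk>0$. The solution fires forever, and $U$ crosses zero transversally.

By Lemma 3, every solution from $\Delta$ reaches, in bounded time, a point where $U=0$ and $U'=A\varepsilon$ with $A\asymp1$. Call this time $0$. The solution fires on $[0,1]$, and by (6)
$$U(t)=A\varepsilon k(t)-\int_0^tk(t-t')\ell(t')\,dt'.\tag{24}$$

**Growth.** Fix a small $\delta>0$. Let $t_*$ be the first time at which $\varepsilon k=\delta$ or $t=t_\omega$. We claim that the solution fires on all of $[0,t_*]$.

Suppose it fires on $[0,t)$, with $1\le t\le t_*$. Then $\ell\ge0$ there, so $U\le A\varepsilon k$. Also $U'k\le Uk'$, because $e^{-2\alpha t}(U'k-Uk')$ is nonincreasing. Since $w\le\varepsilon+P(u'+bu)$, the bounds (23) give
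$$w(t')\le C\varepsilon k(t)\,e^{-3\lambda_+(t-t')/4},\qquad0\le t'\le t.\tag{25}$$
Now insert $0\le\ell\le Cw^2$ into (24) and its derivative. The kernel grows at rate $\lambda_+$, while $w^2$ decays backward in time at rate $3\lambda_+/2$. Using (6) for the second derivative, we get
$$|U-A\varepsilon k|+|U'-A\varepsilon k'|+|U''-A\varepsilon k''|\le C(\varepsilon k)^2\tag{26}$$
at time $t$. The constants in (25) and (26) do not depend on $\delta$.

For small $\delta$, (23) and (26) give $x'=U''+bU'>0$. If $H(t)=0$, then $H'(t)=h_xx'+bw>0$, which is impossible at a first zero. This proves the claim.

For $P<P_c$ we have $k(t_\omega)\asymp e^{\pi\alpha/\omega}$. So (7), (25), (26) and $w\ge\Pi u$ give
$$w(t_*)\asymp\varepsilon k(t_*)\asymp M,\tag{27}$$
with $M$ as in (2). Note that $M/\varepsilon\to\infty$ as $(P,\varepsilon)\to(P_0,0)$.

**Termination and recovery.** Lemma 2 applies with $t_0=t_*$, and $t_e-t_*$ is bounded. If $\varepsilon k(t_*)=\delta$, this follows from item 2 and the boundedness of $\Omega$. If $t_*=t_\omega$, then $t_e<\pi/\omega$, since otherwise (24) gives $U(\pi/\omega)\le0$, contrary to item 1. By (11), $w\asymp M$ on $[t_*,t_e]$.

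The solution is then silent for a time $\tau_w\log(M/\varepsilon)+O(1)$, until $w=K_0\varepsilon$. Fix $\gamma>0$ with $(1+\gamma)b<a_1$. In silence, the linear flow of $(x,q)$ has norm at most $Ce^{-(1+\gamma)bt}$. On arrival, therefore,
$$0<x,q\le C\varepsilon\,\big(\varepsilon/w(t_e)\big)^\gamma.\tag{28}$$
So $\Delta$ is mapped into its interior.

**Contraction.** We have $\|V_t\|\le C(1+t)e^{\lambda_+t}$. Choose $T_3$ with $\|V_{T_3}\|\le\frac12e^{(1+\gamma/2)\lambda_+T_3}$. By Lemma 4, we may take $\delta$ so small that the following holds. Two solutions that fire and satisfy $w\le C\delta$ on an interval of length $T_3$ separate there by a factor of at most $e^{(1+\gamma/2)\lambda_+T_3}$.

Any solution starting close enough to a given solution from $\Delta$ also fires on $[0,t_*]$. Apply the estimate above on consecutive intervals of length $T_3$, and (10) on the remaining intervals of bounded length. By (23) and (27), the separation up to time $t_e+1$ grows by a factor of at most
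$$Ce^{(1+\gamma/2)\lambda_+t_*}\le C(M/\varepsilon)^{1+\gamma/2}.$$
The rest of the return map applies the linear flow to $(x,q)$ for the time $\tau_w\log\big(w/(K_0\varepsilon)\big)$. Since $x,q\le Cw$, its derivative is $O((\varepsilon/M)^{1+\gamma})$.

So the return map has local Lipschitz constant $O((\varepsilon/M)^{\gamma/2})$ at every point of the convex set $\Delta$. It is a contraction, and its fixed point gives an orbitally asymptotically stable periodic orbit $\Gamma$.

**Global attraction.** Lemma 2 and (28) give a constant $K_2$ such that every solution with $\ell\ge0$ and $w\ge K_2\varepsilon$ at some time later meets $\Delta$. A solution that never meets $\Delta$ therefore has $w\le K_2\varepsilon$ eventually. By Lemma 7 and the last part of Proposition 6, it converges to $e_+$.

**Period and limiting shape.** The period of $\Gamma$ is $t_*+\tau_w\log(M/\varepsilon)+O(1)$. By (23) and (27),
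$$\lambda_+t_*=\log(M/\varepsilon)+O(\log\log(M/\varepsilon)).$$
Between two passages through $\Delta$, (25) and the silent decay give $w(t)\le CMe^{-c|t-t_e|}$, while $w(t_e)\asymp M$. For fixed $P\ge P_c$ we have $M=1$. After shifting $t_e$ to $0$, the Arzelà–Ascoli theorem then gives subsequential limits as $\varepsilon\to0$. Each is a nonzero solution at $I=I_{rh}$ that tends to the origin as $t\to\pm\infty$.

### 5.4 The Bifurcation Diagram near Rheobase

Finitely many of the parameter neighbourhoods above cover any compact set of admissible couplings. In those of Section 5.2 we have $M\asymp\varepsilon$ and the period is bounded. In summary:

**Theorem.** *Assume (A1) and (A2), and let $J$ be a compact subset of $(0,g^*)\setminus\{g_H\}$. There is $\varepsilon_0>0$ such that, for $g\in J$ and $0<\varepsilon=I-I_{rh}<\varepsilon_0$, the nonnegative solutions of (3) behave as follows.*

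1. *If $g<g_H$, the equilibrium $e_+$ is a sink and attracts every solution.*
2. *If $g>g_H$, then $e_+$ is a saddle with one stable direction, and there is exactly one periodic orbit $\Gamma$. It alternates between firing and silence, is orbitally asymptotically stable, and attracts every solution that does not converge to $e_+$.*
3. *With $M$ given by (2) and (8), the amplitude and period of $\Gamma$ satisfy, uniformly in $g$ and $\varepsilon$,*
$$\max_\Gamma w\asymp M,\qquad T_\Gamma=\Big(\tau_w+\frac1{\lambda_+}\Big)\log\frac M\varepsilon+O\Big(\log\big(2+\log\tfrac M\varepsilon\big)\Big).$$
4. *Let $\varepsilon\to0$ with $g$ fixed. If $g_H<g<g_c$, then $\Gamma/\varepsilon\to\Gamma_0$ and $T_\Gamma$ has a finite limit. If $g_c\le g<g^*$, every sequence of the periodic solutions has a subsequence that converges, after time shifts, to an orbit homoclinic to the origin at $I=I_{rh}$.*

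Item 3 locates the explosion. Along $g=g_c-\xi/\log^2\varepsilon$, with $\xi>0$ fixed,
$$\max_\Gamma w\asymp\varepsilon^{\max\{0,\;1-B/\sqrt\xi\}}.$$
More precisely, along any path with $(g,\varepsilon)\to(g_c,0)$, the amplitude stays bounded away from zero if and only if
$$g_c-g\le\frac{B^2}{\log^2\varepsilon}+O\big(|\log\varepsilon|^{-3}\big).\tag{29}$$

## 6 Discussion

The couplings $\bar g$, $g^*$ and $g_c$ are values of a single function. Dividing the Laplace transform of the adaptation pulse $\hat we^{-t/\tau_w}$ by that of the synaptic current $(e_r-v_0)E(t)$ gives
$$\Theta(\lambda)=\bar g\,\frac{(\lambda+1/\tau_s)(1+\lambda\tau_r)}{\lambda+1/\tau_w}.$$
This is the coupling at which excitation balances adaptation when the firing rate grows like $e^{\lambda t}$. For $\tau_r=0$, the two organizing points of [11] are its endpoint values, $g^*=\Theta(0)$ and $\bar g=\Theta(\infty)$. Under (A2) the function has an interior minimum, and
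$$g_c=\min_{\lambda\ge0}\Theta(\lambda)=\Theta(\lambda_c),\qquad B^2=\tfrac12\pi^2\lambda_c^2\,\Theta''(\lambda_c).$$
The first formula has the form of the minimal speed of a Fisher–KPP front. With the second, (29) has exactly the form of the Brunet–Derrida correction to that speed [2, 5], with the excess current in place of the cut-off. The half sine wave $k$ in Section 5.3 plays the same role as in their argument. Explosions driven by an unstable node also occur in regularized planar boundary equilibrium bifurcations [8].

A short rise time has a large effect, because $g_c-\bar g$ is of order $\sqrt{\tau_r}$. For the hippocampal time constants $\tau_s=2.6$ and $\tau_w=130$ of [11], a rise time of $\tau_s/10$ gives $g_H=1.1\,\bar g$ and $g_c\approx1.72\,\bar g$. The alpha synapse gives $g_H=2\bar g$ and $g_c=3.92\,\bar g$. Between $g_H$ and $g_c$, the size of the first bursts is proportional to the excess current and their frequency stays away from zero. The homoclinic onset described in [11] begins only at $g_c$.

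Comparing $W$ with $Q$ amounts to comparing the flow with dilations about the equilibrium. That idea goes back to Massera [9], and the quadratic form $Q$ also appears in the half-map analysis of planar piecewise linear systems [3]. Inequality (20) is what carries the comparison through the three-dimensional silent phase.

Our results concern the mean field system near rheobase, and we make no claim about finite networks. The constants are not claimed to be uniform as $\tau_r\to0$. The point $g=g_H$, the range $g\ge g^*$ and synapses with a transmission delay are not treated here.

## References

[1] R. Brette and W. Gerstner. Adaptive exponential integrate-and-fire model as an effective description of neuronal activity. *J. Neurophysiol.*, 94:3637–3642, 2005.

[2] E. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. *Phys. Rev. E*, 56:2597–2604, 1997.

[3] V. Carmona, F. Fernández-Sánchez and D.D. Novaes. Uniqueness and stability of limit cycles in planar piecewise linear differential systems without sliding region. arXiv:2207.14634.

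[4] M. Desroches, E. Freire, S.J. Hogan, E. Ponce and P. Thota. Canards in piecewise-linear systems: explosions and super-explosions. *Proc. R. Soc. A*, 469:20120603, 2013.

[5] F. Dumortier, N. Popović and T.J. Kaper. The critical wave speed for the Fisher–Kolmogorov–Petrowskii–Piscounov equation with cut-off. *Nonlinearity*, 20:855–877, 2007.

[6] W.P.M.H. Heemels, J.M. Schumacher and S. Weiland. Linear complementarity systems. *SIAM J. Appl. Math.*, 60:1234–1269, 2000.

[7] E.M. Izhikevich. Simple model of spiking neurons. *IEEE Trans. Neural Networks*, 14:1569–1572, 2003.

[8] S. Jelbart, K.U. Kristiansen and M. Wechselberger. Singularly perturbed boundary-equilibrium bifurcations. arXiv:2103.09613.

[9] J.L. Massera. Sur un théorème de G. Sansone sur l'équation de Liénard. *Boll. Un. Mat. Ital.*, 9:367–369, 1954.

[10] W. Nicola and S.A. Campbell. Bifurcations of large networks of two-dimensional integrate and fire neurons. *J. Comput. Neurosci.*, 35:87–108, 2013.

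[11] W. Nicola and S.A. Campbell. Non-smooth bifurcations of mean field systems of two-dimensional integrate and fire neurons. arXiv:1408.4767, 2014; *SIAM J. Appl. Dyn. Syst.*, 15:391–439, 2016. Citations refer to the arXiv version.

[12] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.

[13] A. Roberts and P. Glendinning. Canard-like phenomena in piecewise-smooth Van der Pol systems. arXiv:1311.5192.

[14] D.J.W. Simpson. A general framework for boundary equilibrium bifurcations of Filippov systems. arXiv:1804.11036.

[15] D.J.W. Simpson. Twenty Hopf-like bifurcations in piecewise-smooth dynamical systems. arXiv:1905.01329.

[16] A.V. Skorokhod. Stochastic equations for diffusion processes in a bounded region. *Theory Probab. Appl.*, 6:264–274, 1961.

[17] J. Touboul. Bifurcation analysis of a general class of nonlinear integrate-and-fire neurons. *SIAM J. Appl. Math.*, 68:1045–1079, 2008.

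[18] J. Touboul, B. Ermentrout, O. Faugeras and B. Cessac. Stochastic firing rate models. arXiv:1001.3872.
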